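# Model-Free Capacity Estimation over Continuous Spaces: Feedback Capacity Is Learnable, Feedforward Capacity Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the capacity of a channel with memory can be learned by operating the channel as a black box. The channel may have continuous alphabets and arbitrary stationary ergodic noise. We assume only that it is weakly continuous and forgets old inputs, at an unknown speed. For every positive feedback rate, including full output feedback, we construct an estimator that converges almost surely to the operational capacity from a single trajectory. We also construct one coding scheme that attains this capacity on every such channel. For the feedforward capacity, no consistent estimator exists, even for channels with binary input, real output, mixing noise and no intersymbol interference. The impossibility disappears when the output alphabet is finite. The main tool is an ergodic converse that holds uniformly over growing families of codes.

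## 1 Introduction

The capacity of a channel with memory is a limit of optimization problems over input laws. The objective is mutual information without feedback and directed information (DI) with feedback [4–6]. Evaluating either formula requires a model of the channel. Tsur, Aharoni, Goldfeld and Permuter [1, 2] proposed to replace the model by samples. They drive the channel with a neural generator and maximize a neural estimate of the DI rate, treating the two capacities in the same way.

Their program raises a question that comes before any choice of architecture: can capacity be consistently estimated without a model? We answer it for stationary ergodic channels that forget their inputs. The feedback capacity, usually regarded as the harder quantity, can always be estimated. The feedforward capacity cannot.

### 1.1 Capacity Estimation and Universal Communication

Universal estimators of the DI rate of a given finite-alphabet process appear in [7], and confidence intervals for the capacity of a discrete memoryless channel appear in [8]. See [3] for a recent survey. The closest result on estimating capacity with memory is [1, Theorem 3]. It concerns contracting unifilar channels driven by i.i.d. noise. Its target is the largest DI rate within a class of recursive inputs, which in general is only known to be a lower bound on capacity.

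A related literature uses feedback to communicate over unknown channels [9–13]. Lomnitz and Feder [9] treat finite-alphabet channels with fading memory, without assuming stationarity. Their scheme matches every repeated block code that does *not* use feedback. Misra and Weissman [10] compete with feedback codes, but only on modulo-additive channels. Shrader and Permuter [13] determine the worst-case feedback capacity of a family of finite-state channels. Bandit rules have also been used to select among channels [14]. To our knowledge, no earlier scheme attains or estimates the feedback capacity of every channel in the class considered here.

Diagonal arguments are known to rule out density estimation and forecasting for ergodic processes [15, 16]. Capacity can also be uncomputable from a description of the channel [17, 18]. Our impossibility result is statistical and applies to estimators with unlimited computing power.

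### 1.2 Contributions

Let $C_\rho$ be the capacity with feedback of rate $\rho\in[0,\infty]$. For every $\rho>0$ we give a strongly consistent estimator of $C_\rho$ and a universal code that achieves $C_\rho$. For $\rho=0$ we exhibit a class of channels, with capacities in $[0,1]$, on which no estimator guarantees a smaller error than the constant guess $1/2$. For finite alphabets and finite input memory, we show that $C_0$ can be estimated.

The central step is a converse for ergodic averages over growing families of codes (Theorem 5). It combines a nested use of adversarial bandits [20, 21] with a decomposition modeled on Kingman's [19]. The counterexample uses additive secret sharing, in the spirit of [22], to place slowly changing passwords in a channel that has no input memory. Passwords were used in [9] to obstruct communication over channels that never forget.

### 1.3 Organization

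Section 2 defines the model, and Section 3 states the results. Section 4 builds the estimator, and Section 5 builds the counterexample. Section 6 concludes. The theorems are proved in Section 7 and the lemmas in Section 8.

## 2 Background and Preliminaries

### 2.1 Notation

Logarithms are to base 2. We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$. Total variation distance is the largest difference between the probabilities of an event. A procedure *starts at time $t$* if $t$ channel uses precede it.

The alphabets $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y\subseteq\mathbb R^{d_y}$ are closed sets, and $0\in\mathcal X$ is the *idle* symbol. We fix a continuous cost $\kappa:\mathcal X\to[0,\infty)$ with $\kappa(0)=0$ and a budget $P>0$. Taking $\kappa\equiv0$ removes the cost constraint.

### 2.2 Ergodic Channels

A *channel* consists of an ergodic measure-preserving system $(\Omega,\mu,T)$ on a standard Borel space, together with Borel kernels $W_t(\mathrm dy_t\mid x^t,y^{t-1},\omega)$ for $t\ge1$. The environment $\omega\sim\mu$ is drawn once. It is hidden, and it is independent of the terminals' randomness.

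A history $(x^t,y^t)$ is *quiet* if $\kappa(x_u)\le P(t-u)^2$ for all $u\le t$.

**Assumption 1.**

(a) *Continuity.* For every $t$ and $\omega$, the kernel $W_t$ is weakly continuous in $(x^t,y^{t-1})$.

(b) *Forgetting.* There is a sequence $\eta(\ell)\downarrow0$ with the following property. Take any $\omega$, any history $(x^t,y^t)$ that is quiet after $\ell$ further idle symbols, and any deterministic causal input strategy $f$ of finite length. Continue the history with $\ell$ idle symbols and then run $f$, which sees only its own outputs. The law of those outputs is within total variation distance $\eta(\ell)$ of their law when $f$ starts at time $0$ in the environment $T^{t+\ell}\omega$.

Part (b) is a variant of the fading memory condition of [9]. It is conditional on $\omega$, so it imposes no mixing on the noise. Assumption 1 is in force throughout, and $\eta$ is unknown.

The main example is Kim's class [5], with general alphabets:
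$$Y_t=g(X_{t-m}^t,Z_t).\tag{1}$$
Here $(Z_t)$ is any stationary ergodic process, $g$ is Borel and continuous in the inputs, and $X_t=0$ for $t\le0$. Taking $\omega=(Z_t)$ gives $\eta(\ell)=0$ for $\ell\ge m$. This class contains additive noise, fading and finite intersymbol interference, and it includes the stationary Gaussian channels tested in [1].

Infinite input memory is also allowed. An indecomposable finite-state channel satisfies Assumption 1 when started from the stationary state law of the idle input. Another example, with $\kappa(x)=\|x\|^2$, is
$$V_t=F_1(V_{t-1},X_t,Z_t),\qquad Y_t=F_2(V_t,X_t,Z_t)+G_t,\qquad V_0=0.$$
Here $(G_t)$ is independent white Gaussian noise, $F_1$ and $F_2$ are uniformly Lipschitz in $(v,x)$, $F_1$ contracts $v$ by a factor $\lambda<1$, and $F_1(0,0,z)=0$. After the idle period in (b), the state has norm $O(\sum_{i\ge\ell}i\lambda^i)$. The chain rule for relative entropy and Pinsker's inequality then give (b).

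### 2.3 Codes, Capacity and Estimators

In a *$\rho$-scheme* of length $N$, the transmitter holds a random seed $S$, and both terminals share independent randomness $U$.

- For $\rho=\infty$, the input $X_t$ is a function of $(S,U,Y^{t-1})$.
- For $\rho<\infty$, after each use the receiver returns a bit string computed from $(U,Y^t)$. Its length is determined by $U$ and the earlier strings, and the lengths total at most $\rho N$ on every branch. The input is a function of $S$, $U$ and the strings received so far.

We always require $\sum_t\kappa(X_t)\le NP$. Each input therefore costs at most $NP$, which gives the following fact, used without further comment. If a scheme of length $N$ follows a quiet history, then the history is quiet again after $\ell\ge\sqrt N$ idle symbols.

A *$\rho$-code* $c$ is a $\rho$-scheme with $S$ uniform on $\{0,1\}^k$, together with a decoder $\hat S(U,Y^N)$. Its rate is $R_c=k/N$. When it starts at time $0$, its success probability is
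$$p_c(\omega)=\mathbb P(\hat S=S\mid\omega).$$
The capacity $C_\rho\in[0,\infty]$ is the supremum of $\liminf_N R_{c_N}$ over sequences of $\rho$-codes $c_N$ of length $N$ with $\mathbb Ep_{c_N}\to1$. Shared randomness does not change $C_\rho$, since $U$ can be fixed at a good value. Thus $C_0$ is the feedforward capacity and $C_\infty$ is the feedback capacity.

An *estimator* chooses each input from the past inputs, the past outputs and its own randomness. After $n$ uses it reports a measurable function $\hat C_n$ of these data. It knows $\mathcal X,\mathcal Y,\kappa,P$, and it cannot restart the channel.

### 2.4 Standard Tools

Besides textbook probability and information theory, we use three facts.

**(F1)** *Donsker–Varadhan formula* [24]. We have $I(S;Y)=\sup_f\{\mathbb Ef(S,Y)-\log\mathbb E2^{f(S',Y)}\}$, where $f$ is bounded and Borel and $S'$ is an independent copy of $S$.

**(F2)** *Universal approximation* ([25] with Lusin's theorem). Let $Y$ be a random vector, $f$ a Borel map with finite range, and $\varepsilon>0$. There is a shallow ReLU network with rational weights such that a draw from its softmax output at $Y$ equals $f(Y)$ with probability above $1-\varepsilon$.

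**(F3)** *Exponential weights* [21, Theorem 2.2]. For all $n$ and $A$ there is a rule that computes a probability vector $\pi_i$ from $z_1,\dots,z_{i-1}\in[0,1]^A$ and, for every such sequence, satisfies
$$\sum_{i\le n}\langle\pi_i,z_i\rangle\ge\max_a\sum_{i\le n}z_i(a)-\sqrt{(n/2)\ln A}.$$

## 3 Main Results

### 3.1 Capacity with Feedback

**Theorem 1 (Strong consistency).** *For every $\rho\in(0,\infty]$ there is an estimator such that, on every channel,*
$$\hat C_n\to C_\rho\qquad\text{almost surely.}$$
*For $\rho=0$, the same construction satisfies $C_0\le\liminf_n\hat C_n\le\limsup_n\hat C_n\le\inf_{\rho'>0}C_{\rho'}$ almost surely.*

The estimator is Algorithm 1 in Section 4. On the class (1), it estimates the maximized DI, with no restriction on the form of the input process.

**Corollary 1.** *For the channels (1) and $\rho=\infty$, almost surely*
$$\lim_n\hat C_n=C_\infty=\lim_N\frac1N\sup I(X^N\to Y^N).$$
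*Here $I(X^N\to Y^N)=\sum_tI(X^t;Y_t\mid Y^{t-1})$, and the supremum is over all causal input laws with $\sum_t\kappa(X_t)\le NP$.*

**Theorem 2 (Universal code).** *Fix $\rho\in(0,\infty]$ and $\delta>0$. There is one transmitter–receiver pair with shared randomness that has the following properties, for every channel and every infinite stream of message bits.*

1. *The first $n$ uses have cost at most $Pn+o(n)$ and, if $\rho<\infty$, need at most $\rho n+o(n)$ feedback bits.*
2. *With probability at least $1-\delta$, every bit that the receiver ever outputs is correct.*
3. *The number $D_n$ of bits output by time $n$ satisfies $\liminf_nD_n/n\ge C_\rho$ almost surely.*

### 3.2 Capacity without Feedback

Let $\mathcal K$ be the class of channels $Y_t=Z_t(X_t)$ with $\mathcal X=\{0,1\}$, $\mathcal Y=[0,1]$ and $\kappa\equiv0$ that meet two conditions. The process $(Z_t(0),Z_t(1))$ is stationary and mixing, and $Y^n$ has a bounded density for each fixed input $x^n$. These channels have the form (1) with $m=0$, and their capacities lie in $[0,1]$.

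**Theorem 3 (Impossibility).** *For every estimator and every $\varepsilon\in(0,1/2)$, some channel in $\mathcal K$ satisfies*
$$\limsup_n\ \mathbb P\left(|\hat C_n-C_0|\ge\tfrac12-\varepsilon\right)\ge\tfrac12 .$$

The estimator has the same access to the channel in Theorems 1 and 3. Only the target differs. The next result shows that the infinite output alphabet of $\mathcal K$ is essential.

**Theorem 4 (Finite alphabets).** *Let $\mathcal X$ and $\mathcal Y$ be finite and $\kappa\equiv0$. With $\rho=0$, the estimator of Theorem 1 converges almost surely to $C_0$ on every channel of the form (1).*

**Remark 1 (The assumptions).** Neither part of Assumption 1 can be dropped from Theorem 1. Without (a), consider $Y_t=\mathbf 1\{X_t=a\}$ on $\mathcal X=[0,1]$. For all but countably many $a$, a given estimator behaves exactly as on the channel $Y_t=0$. Without (b), let the first input bit decide whether the channel is noiseless or constant forever, as in [9]. One of the two versions looks constant with probability at least $1/2$.

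## 4 Capacity Estimation with Feedback

### 4.1 Difficulties in Maximizing Ergodic Averages

Birkhoff's theorem lets us measure the success probability of any fixed code. Reaching capacity requires a growing list of codes, and the ergodic theorem is not uniform over such lists. At infinitely many sample sizes, some code may be exploiting a feature of the environment that has lasted through the whole sample but will eventually change. Its measured throughput can then exceed capacity. Theorem 3 shows that no estimator of $C_0$ can correct for this.

With feedback, the terminals can themselves find out which code is working at the moment. By nesting this search over all time scales, we show that any gain seen infinitely often is available to a reliable code. The gain is therefore already counted in $C_\rho$.

### 4.2 The Estimator

A *critic* for a $\rho$-scheme of length $N$ is a bounded Borel function $\psi(s,u,y^N)$ such that $\mathbb E\,2^{\psi(S,u,y^N)}\le1$ for all $(u,y^N)$. Put
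$$v(\omega)=\mathbb E[\psi(S,U,Y^N)\mid\omega],\qquad\Delta=\sup\psi-\inf\psi .$$

**Lemma 1 (Critics give codes).** *Given a $\rho$-scheme, a critic, an integer $\ell\ge\sqrt N$ and $\alpha>0$, one can construct $\rho$-codes $e_n$ of every length $n$, without reference to the channel, with rates tending to $\alpha/(N+\ell)$. If $\alpha<\mathbb Ev-\Delta\eta(\ell)$, then $p_{e_n}\to1$ $\mu$-almost everywhere. Consequently*
$$C_\rho\ge\frac{\mathbb Ev-\Delta\eta(\ell)}{N+\ell}.\tag{2}$$

We mostly use the *symbol critic*. Suppose that $S$ consists of $K$ independent uniform symbols of $b$ bits each, and let $\hat S$ be a decoder. Set
$$\psi=b\cdot\#\{i:\hat S_i=S_i\}-K.\tag{3}$$
This is a critic because $2^{-K}(2-2^{-b})^K\le1$. It has $\Delta\le bK$.

Fix a countable dense set $\mathcal D\subseteq\mathcal X$ containing $0$. Call a code *neural* if it has the following form.

- The receiver draws each feedback string, and its final decision, from a network as in (F2) applied to the outputs so far. There is one network for each time and each value of the earlier strings.
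- The transmitter reads its input from a finite $\mathcal D$-valued table indexed by the time, the message and the earlier strings.

The draws use $U$. For $\rho=\infty$ the strings may have any finite length, since the transmitter can reproduce them from $U$ and the outputs. There are countably many neural $\rho$-codes.

**Lemma 2 (Neural codes suffice).** *For every channel, every $\rho$-code $c$ of length $N$ and every $\varepsilon>0$, some neural $\rho$-code $e$ of length $N+1$ has the same message set and satisfies $\mathbb Ep_e>\mathbb Ep_c-\varepsilon$.*

Define the scales
$$N_1=2^{16},\qquad\ell_j=\lceil\sqrt{N_j}\rceil,\qquad L_j=N_j+\ell_j,\qquad N_{j+1}=N_jL_j .$$
Enumerate all triples $(e,\ell,\alpha)$, where $e$ is a neural $\rho$-code of some length $N$, $\ell\ge\sqrt N$ is an integer, and $\alpha>0$ is rational. Equip $e$ with the critic (3), treating its whole message as one symbol.

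Apply Lemma 1 with $n=N_j$ to the first $j$ triples. Let $\mathcal F_j$ consist of the resulting codes of rate at most $j$, together with the idle code of rate $0$. Then $|\mathcal F_j|+1\le N_j^{1/8}$.

The estimator runs stages $j=1,2,\dots$ consecutively and plays both terminals.

> **Algorithm 1 (stage $j$).**
>
> 1. Divide the next $N_jN_{j+1}$ uses into $N_j$ slots of length $N_{j+1}$.
> 2. In each slot, draw $c$ uniformly from $\mathcal F_j$ and $\tau$ uniformly from $\{\ell_j,\dots,N_{j+1}-N_j\}$. Idle for $\tau$ uses, run $c$ with a fresh message and fresh randomness, and idle until the slot ends.
> 3. Let $\hat p_{j,c}$ be $|\mathcal F_j|/N_j$ times the number of slots in which $c$ was drawn and decoded correctly.
> 4. Report $\max\{R_c\,\hat p_{j,c}:c\in\mathcal F_j,\ \hat p_{j,c}\ge1/2\}$, or $0$ if the set is empty.

The estimate $\hat C_n$ is the most recent report, and it is $0$ before the first report.

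### 4.3 Theoretical Guarantees

Let $t_j$ be the starting time of stage $j$. Both $t_j$ and $N_{j+1}$ are $o(t_{j+1}-t_j)$. Define
$$\bar p_{j,c}(\omega)=\frac1{t_{j+1}-t_j}\sum_{t_j\le t<t_{j+1}}p_c(T^t\omega).$$

**Theorem 5 (Uniform ergodic converse).** *Let $\rho>0$. For each $j$, let $\mathcal F_j$ be any nonempty set of $\rho$-codes of length $N_j$ with $|\mathcal F_j|+1\le N_j^{1/8}$. For every $B\in(0,\infty)$ and $\mu$-almost every $\omega$,*
$$\limsup_j\ \max_{c\in\mathcal F_j}\ \min(R_c,B)\,\bar p_{j,c}(\omega)\le C_\rho .$$

The search among codes uses a standard bandit rule [20, 21], in the following form.

**Lemma 3 (Selection).** *Consider $n$ rounds and $A\le n^{1/8}$ arms. Playing arm $a$ in round $i$ gives a score in $[0,1]$ with conditional mean $g_i(a)$, which may depend on the past. There is a randomized rule that designates some rounds as pilots, observes only their scores, and earns in the remaining rounds an expected total score of at least*
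$$\max_a\ \mathbb E\sum_{i\le n}g_i(a)-2n^{7/8}.$$

## 5 Feedforward Capacity over Continuous Spaces

We build channels that reveal their input only after a password has been sent. Each output must depend on the current input alone, so the password check has to be carried out by the noise.

A *lock* has a length $w$, a starting time $s\in\mathbb Z$ and a password $\theta\in\{0,1\}^w$. It holds independent uniform vectors $\xi_u,\xi'_u\in\mathbb F_2^{w^2}$ for $1\le u\le w$, and it emits the following.

- At use $s+u$, for $1\le u\le w$, it emits $\xi_u$ if $X_{s+u}=\theta(u)$ and $\xi_u'$ otherwise.
- At use $s+w+v$, for $1\le v\le w^2$, it emits the bit $X_{s+w+v}\oplus(\xi_1+\dots+\xi_w)(v)$. We call these inputs the *data* of the lock.

A *lock channel* has finitely or infinitely many levels, with lengths $w_1<w_2<\cdots$. Level $j$ has one lock for every $s\in\mathbb Z$, with password $\theta_{j,s}$. A level is of one of two types.

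- It is *frozen* if all its passwords equal one fixed word.
- It is *drifting*, with parameter $\beta_j\in(0,1)$, if $(\theta_{j,s})_s$ is the stationary Markov chain that is redrawn uniformly with probability $\beta_j$ at each step.

All chains and all vectors are independent. Level $j$ emits $w_j^3+w_j^2$ bits per use, which we order by the age of the lock. The binary digits of $Y_t\in[0,1]$ are the bits of levels $1,2,\dots$ in that order. If there are finitely many levels, the remaining digits are independent fair bits.

**Lemma 4 (Lock channels).** *Every lock channel belongs to $\mathcal K$ and has the following properties.*

1. *Fix $x^n$ and condition on the passwords. The law of $Y^n$ depends only on the passwords with $w_j\le n$ and $0\le s<n$. It does not change if the levels with $w_j>n$ are removed.*
2. *If level $j$ is frozen, then $C_0\ge1-1/w_j$.*
3. *If every level is drifting, then $C_0\le\sum_j2^{-w_j}(w_j^2+w_j+2)$.*

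A slowly drifting level looks frozen in a finite sample. Theorem 3 follows by using this at infinitely many scales.

## 6 Concluding Remarks and Future Work

For continuous channels that forget their inputs, ergodicity is enough to estimate and achieve capacity at every positive feedback rate. At rate zero it is not enough for estimation. Every consistency theorem for feedforward capacity over continuous spaces must therefore exclude some channels in $\mathcal K$.

Our procedures enumerate codes and are not computationally efficient. We give no convergence rates, and we make no claim about gradient training. Assumption 1 does not cover every channel in the consistency theorem of [1], which assumes pathwise contraction and does not require forgetting in total variation.

It would be useful to find the weakest condition on the noise under which $C_0$ can be estimated. It also remains to remove the shared randomness from Theorem 2 and to treat multiuser capacity regions.

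## 7 Proofs

### 7.1 Proof of Theorem 5

Assume $C_\rho<\infty$. We construct one integrable function whose ergodic averages dominate those of all the codes, and whose mean is at most slightly above $C_\rho$.

Write $r_c=\min(R_c,B)\,p_c$, and define the averaging operators
$$(\mathcal A_jf)(\omega)=\frac1{N_j}\sum_{i=0}^{N_j-1}f(T^{iL_j+\ell_j}\omega).$$
Fix an integer $b\ge1$ and put $K_j=\lfloor BN_j/b\rfloor$. Take $J$ so large that $K_j\ge1$ and $\lceil\log(K_j+1)\rceil\le\rho\ell_j$ for all $j\ge J$. This is the only use of $\rho>0$. Define
$$\varphi_J=0,\qquad\varphi_{j+1}=\max\Big\{\mathcal A_j\varphi_j,\ \max_{c\in\mathcal F_j}\mathcal A_jr_c\Big\},$$
$$\delta_J=B\eta(\ell_J)+b/N_J,\qquad\delta_{j+1}=\delta_j+3BN_j^{-1/8}.$$
The limit $\delta_\infty=\lim_j\delta_j$ tends to $0$ as $J\to\infty$.

**Step 1: Nested schemes.** A *$j$-scheme* is a $\rho$-scheme of length $N_j$ whose seed consists of $K_j$ uniform $b$-bit symbols, together with a decoder. Its *score* is $b/N_j$ times the number of correctly decoded symbols. The score lies in $[0,B]$.

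We claim that for each $j\ge J$ there is a $j$-scheme $h_j$ such that, for every $\omega$ and after every quiet history of length $t$,
$$\mathbb E[\text{score of }h_j]\ge\varphi_j(T^t\omega)-\delta_j.\tag{4}$$
Any $J$-scheme serves as $h_J$. Suppose that $h_j$ has been built.

Convert each $c\in\mathcal F_j$ into a $j$-scheme. Place the first $\lfloor\min(R_c,B)N_j/b\rfloor$ symbols in its message, fill the remaining message bits from shared randomness, and guess the other symbols arbitrarily. Suppose that this scheme starts at time $t'$, after a quiet history ending in $\ell_j$ idle symbols. Given the history before those idle symbols, Assumption 1(b) bounds its expected score below by
$$r_c(T^{t'}\omega)-b/N_j-B\eta(\ell_j)\ \ge\ r_c(T^{t'}\omega)-\delta_j.\tag{5}$$

The scheme $h_{j+1}$ has $N_j$ rounds of length $L_j$. In each round it idles for $\ell_j$ uses and then runs, with fresh randomness, an arm from $\{h_j\}\cup\mathcal F_j$ chosen by Lemma 3.

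- If round $i$ is not a pilot, it carries the $i$th group of $K_j$ seed symbols. There are enough symbols, since $N_jK_j\le K_{j+1}$.
- A pilot round carries uniform symbols taken from shared randomness. The receiver can then count the correct symbols, and it returns this count using at most $\rho\ell_j$ bits.

Symbols that are never sent are guessed arbitrarily. Both terminals know each selected arm. Each round meets the cost and feedback budgets for $L_j$ uses, so $h_{j+1}$ is a $(j+1)$-scheme.

Start $h_{j+1}$ after a quiet history of length $t$. The arms start at the times $t+iL_j+\ell_j$, always after quiet histories. Let $Q\in[0,B]$ be the sum of the scores of the non-pilot rounds, divided by $N_j$. Apply Lemma 3 to the scores divided by $B$. Using (4) for the arm $h_j$ and (5) for the other arms gives
$$\mathbb EQ\ge\varphi_{j+1}(T^t\omega)-\delta_j-2BN_j^{-1/8}.$$
The score of $h_{j+1}$ is at least $(N_j/L_j)Q\ge Q-BN_j^{-1/8}$. This proves (4) for $j+1$. The forgetting error enters $\delta_j$ only once, so $\eta(\ell_j)$ need not be summable.

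**Step 2: The mean of $\varphi_j$.** Apply (2) to $h_j$, with the critic (3) and $\ell=\ell_j$. By (4) for the empty history,
$$C_\rho\ge\frac{N_j}{L_j}\big(\mathbb E\varphi_j-\delta_j-B/b-B\eta(\ell_j)\big).$$
The sequence $\mathbb E\varphi_j$ is nondecreasing, because $\mathcal A_j$ preserves means. Hence
$$\lim_j\mathbb E\varphi_j\le C_\rho+\delta_\infty+B/b.\tag{6}$$

**Step 3: One dominating function.** Put
$$d_j=\varphi_{j+1}-\mathcal A_j\varphi_j\ge0,\qquad\Phi=\sum_{j\ge J}d_j .$$
The means telescope, so $\mathbb E\Phi=\lim_j\mathbb E\varphi_j$. Unrolling the recursion gives
$$\varphi_{j+1}=\sum_{i=J}^j\mathcal A_j\cdots\mathcal A_{i+1}\,d_i,$$
where the empty product is the identity.

The largest shift in $\mathcal A_i$ is $N_{i+1}-N_i$. Each product above is therefore an average of shifts $T^s$ with $0\le s\le N_{j+1}$. Since every $d_i$ is nonnegative,
$$\sum_{t_j\le t<t_{j+1}}\varphi_{j+1}(T^t\omega)\le\sum_{0\le t<t_{j+1}+N_{j+1}}\Phi(T^t\omega).$$

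For $c\in\mathcal F_j$ we have $\mathcal A_jr_c\le\varphi_{j+1}$. The sums of $r_c$ and of $\mathcal A_jr_c$ over the stage differ by at most $BN_{j+1}$. It follows that
$$\max_{c\in\mathcal F_j}\min(R_c,B)\,\bar p_{j,c}(\omega)\le\frac B{N_j}+\frac1{t_{j+1}-t_j}\sum_{0\le t<t_{j+1}+N_{j+1}}\Phi(T^t\omega).$$
By Birkhoff's theorem, the right side tends to $\mathbb E\Phi$ almost everywhere. Apply (6), let $J\to\infty$, and then let $b\to\infty$. ∎

### 7.2 Proof of Theorem 1

**Step 1: Sampling error.** Condition on $\omega$. Within a slot, the law of $\tau$ is within $1/N_j$ of the uniform law on $\{0,\dots,N_{j+1}-1\}$. By Assumption 1(b), $\hat p_{j,c}$ therefore equals $\bar p_{j,c}$ plus two errors. The first is at most $\eta(\ell_j)+1/N_j$ in absolute value. The second is an average of $N_j$ martingale differences, each with conditional range of length at most $N_j^{1/8}$.

By the Azuma–Hoeffding inequality, the second error exceeds $N_j^{-1/4}$ in absolute value with probability at most $2\exp(-2N_j^{1/4})$. A union bound and the Borel–Cantelli lemma give
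$$\max_{c\in\mathcal F_j}|\hat p_{j,c}-\bar p_{j,c}|\to0\qquad\text{almost surely.}\tag{7}$$

**Step 2: Lower bound.** Let $\rho\in[0,\infty]$ and $0<R<C_\rho$. By Lemma 2 there are neural codes with lengths $N\to\infty$ and $k$ message bits, such that $\liminf k/N>R$ and the success probability tends to $1$. For the one-symbol critic and $\ell=\lceil\sqrt N\rceil$, they satisfy $\mathbb Ev-\Delta\eta(\ell)\ge k(1-o(1))-1$.

Hence some enumerated triple has $R(N+\ell)<\alpha<\mathbb Ev-\Delta\eta(\ell)$. For all large $j$ it supplies a code $c_j\in\mathcal F_j$. By Lemma 1 and dominated convergence,
$$R_{c_j}\to R'>R,\qquad\mathbb E\zeta_J\to0,\quad\text{where }\ \zeta_J=\sup_{j\ge J}(1-p_{c_j}).\tag{8}$$
Birkhoff's theorem gives $\limsup_j(1-\bar p_{j,c_j})\le\mathbb E\zeta_J$ almost surely for every large $J$. Thus $\bar p_{j,c_j}\to1$, and (7) yields $\liminf_n\hat C_n\ge R$. Letting $R\uparrow C_\rho$ proves the lower bound. It is trivial when $C_\rho=0$.

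**Step 3: Upper bound.** Let $\rho>0$ and $C_\rho<\infty$, and take $B=2C_\rho+1$. By Theorem 5 and (7), almost surely
$$\limsup_j\max_{c\in\mathcal F_j}\min(R_c,B)\,\hat p_{j,c}\le C_\rho<B/2 .$$
For large $j$, every code with $\hat p_{j,c}\ge1/2$ must then have $R_c<B$. Hence $\limsup_n\hat C_n\le C_\rho$.

For $\rho=0$, the tested codes are $\rho'$-codes for every $\rho'>0$. The same argument gives $\limsup_n\hat C_n\le C_{\rho'}$. ∎

### 7.3 Proof of Corollary 1

Every causal input law can be realized as $X_t=f_t(S,Y^{t-1})$, with a seed $S$ independent of the noise. The successive Bayes updates of the law of $\omega$ involve only the inputs and outputs. The law of $Y_t$ given $(S,Y^{t-1})$ therefore depends on $S$ only through $X^t$. This gives the familiar identity [5, 6]
$$I(S;Y^N)=\sum_tI(S;Y_t\mid Y^{t-1})=I(X^N\to Y^N).$$
Let $I_N$ be the supremum in the corollary. Fano's inequality gives $C_\infty\le\liminf_NI_N/N$.

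For bounded $f$, the function $\psi(s,y^N)=f(s,y^N)-\log\mathbb E2^{f(S',y^N)}$ is a critic. By Jensen's inequality, its mean is at least the objective in (F1). Applying (2) with $\ell=\max(m,\lceil\sqrt N\rceil)$ shows that every $\rho$-scheme without shared randomness satisfies
$$I(S;Y^N)\le(N+\ell)\,C_\rho.\tag{9}$$
Thus $\limsup_NI_N/N\le C_\infty$, and Theorem 1 completes the proof. ∎

### 7.4 Proof of Theorem 2

**The scheme.** Choose $j_0$ such that $\rho\ell_{j_0}\ge1$ and $\sum_{j\ge j_0}N_j^52^{-\ell_j}\le\delta$. Run epochs $j=j_0,j_0+1,\dots$. Epoch $j$ has $N_j^4$ segments, each of length $(N_j+1)L_j$.

A segment begins with a shared idle offset, uniform on $\{0,\dots,L_j-1\}$. It continues with $N_j$ rounds and is idle afterwards. Each round idles for $\ell_j$ uses and then runs a code $c\in\mathcal F_j$. The code is chosen by the rule of Lemma 3, which is restarted in every segment.

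Let $c$ have $k$ message bits. If $k\le\ell_j$, the round stays idle. Otherwise it proceeds as follows.

1. The transmitter appends $\ell_j$ zeros to the next $k-\ell_j$ bits of the stream.
2. It applies a fresh shared uniform permutation of $\{0,1\}^k$ and sends the result with $c$.
3. The receiver decodes and inverts the permutation. If the word ends in $\ell_j$ zeros, it accepts and outputs the first $k-\ell_j$ bits.
4. The receiver returns one acknowledgment bit. The transmitter advances in the stream only after an acceptance.

The score of a round is the number of bits output, divided by $jN_j$. It lies in $[0,1]$ and is known to both terminals. Pilot rounds are run in the same way as the others.

**Budgets.** Every round meets both budgets. A segment in epoch $j>j_0$ has length $\lambda\le16N_{j-1}^4$ and starts at a time $u\ge N_{j-1}^6$. Hence
$$\lambda\le16u^{2/3}.\tag{10}$$
An unfinished round therefore contributes $o(n)$, which proves property 1.

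**Errors.** Condition on the transmitted word and on a different decoded word. The preimage of the decoded word is uniform among the other $2^k-1$ words. It is accepted with probability at most $2^{-\ell_j}$. Epoch $j$ has $N_j^5$ rounds, so a union bound proves property 2.

**Rate.** Take $0<R<C_\rho$ and $c_j,R',\zeta_J$ as in (8). Because of the permutation, each transmitted word is uniform and independent of the past. Correct decoding implies acceptance.

Condition on $\omega$ and on everything before a segment that starts at time $u$ in a late epoch $j$. Apply Lemma 3 and Assumption 1(b), and average over the offset. The expected number of bits output in the segment is at least
$$\frac{R_{c_j}N_j-\ell_j}{L_j}\sum_{t=u}^{u+N_jL_j-1}\big(p_{c_j}(T^{t+\ell_j}\omega)-\eta(\ell_j)\big)-2jN_j^{15/8}.$$
For $j\ge J$, this is at least
$$R'\sum_{t\in\text{segment}}\big(1-\zeta_J(T^t\omega)\big)-o(\lambda),$$
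where the error term is deterministic.

The segment outputs at most $j\lambda$ bits, and $j=O(\log u)$. By (10), the sum of $(j\lambda)^2/u^2$ over all segments after the first is finite. The martingale strong law therefore allows us to replace the conditional means by the actual counts, at a total cost of $o(n)$ up to time $n$.

Birkhoff's theorem and (10) now give $\liminf_nD_n/n\ge R'(1-\mathbb E\zeta_J)$ almost surely. Let $J\to\infty$ and $R\uparrow C_\rho$. ∎

### 7.5 Proof of Theorem 3

Suppose that some estimator satisfies
$$\limsup_n\mathbb P\left(|\hat C_n-C_0|\ge\tfrac12-\varepsilon\right)<\tfrac12\quad\text{on every channel in }\mathcal K.\tag{11}$$
Choose $w_1\ge1/\varepsilon$ with $\sum_{w\ge w_1}2^{-w}(w^2+w+2)\le\varepsilon$.

Suppose that $w_1,\dots,w_j$ and $\beta_1,\dots,\beta_{j-1}$ have been chosen. For $\theta\in\{0,1\}^{w_j}$, let $W^{j,\theta}$ be the lock channel with $j$ levels in which the first $j-1$ levels drift and level $j$ is frozen at $\theta$. By Lemma 4, it has $C_0\ge1-\varepsilon$.

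There are finitely many words $\theta$. By (11), some $n_j>w_j$ satisfies
$$\mathbb P(\hat C_{n_j}>1/2)>1/2\quad\text{on every }W^{j,\theta}.\tag{12}$$
Set $\beta_j=1/(jn_j)$ and $w_{j+1}=n_j+1$.

Let $W$ be the channel with all these levels, each of them drifting. By Lemma 4, it belongs to $\mathcal K$ and has $C_0\le\varepsilon$.

With probability at least $1-1/j$, the password of level $j$ is not redrawn between $s=0$ and $s=n_j-1$. Condition on this event and on the common value $\theta$. By Lemma 4(1), for each fixed $x^{n_j}$ the output law is then that of $W^{j,\theta}$.

The same is true for adaptive inputs. To see this, fix the estimator's randomness. The event $\{X^n=x^n,\,Y^n\in E\}$ says that the response to the fixed input $x^n$ lies in $E$ and makes the estimator choose $x^n$. Its probability is therefore determined by the output law for that fixed input.

By (12), on $W$ we have $\mathbb P(\hat C_{n_j}>1/2)\ge(1-1/j)/2$ for every $j$. Since $C_0\le\varepsilon$, this contradicts (11). ∎

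### 7.6 Proof of Theorem 4

By Section 7.2, it suffices to prove that almost surely
$$\limsup_j\max_{c\in\mathcal F_j}R_c\,\bar p_{j,c}\le C_0.\tag{13}$$
We show that noise strings violating this bound are too few to be typical, as in the sample converses of source coding [23].

Replace $Z_t$ by the map $g(\cdot,Z_t)$. The noise remains stationary and ergodic, and it now takes values in a finite set $\mathcal Z$. Let $\bar H$ be its entropy rate and $\mu_k$ the law of $Z^k$. For a law $\nu$ on $\mathcal Z^k$, define
$$\Gamma_k(\nu)=\frac1k\max I(X^k;Y_{m+1}^k),$$
where the maximum is over inputs independent of $Z^k\sim\nu$. This is a continuous function of $\nu$, and (9) gives $\limsup_k\Gamma_k(\mu_k)\le C_0$.

Fix $\delta>0$. Choose $k>m$ with $m\log|\mathcal Y|\le\delta k$, large enough that $\mu_k$ has a convex neighborhood $\mathcal U$ on which
$$\Gamma_k\le C_0+\delta,\qquad H(\cdot)/k\le\bar H+\delta .$$
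Call a law on $\mathcal Z^N$ *regular* if all its marginals on $k$ consecutive coordinates lie in $\mathcal U$.

**Step 1: Excess throughput requires missing entropy.** Let $Z^N$ have a regular law $\nu$, and let $X^N$ be independent of it. Cut the first $rk$ uses into $r=\lfloor N/k\rfloor$ blocks. Let $X_{(i)}$ and $Z_{(i)}$ be the input and noise in block $i$. Let $Y_{(i)}$ be the last $k-m$ outputs of that block, which are a function of $(X_{(i)},Z_{(i)})$.

Apply data processing to the divergence between a joint law and the product of its marginals. This gives
$$\sum_iH(Y_{(i)}\mid X^N)-H(Y_{(1)},\dots,Y_{(r)}\mid X^N)\le\sum_iH(Z_{(i)})-H(Z^{rk}).$$
Since $H(Y_{(i)}\mid X^N)=H(Y_{(i)}\mid X_{(i)})$, it follows that
$$I(X^N;Y^N)\le\sum_iI(X_{(i)};Y_{(i)})+\sum_iH(Z_{(i)})-H(Z^{rk})+(rm+k)\log|\mathcal Y|.$$
Also $H(Z^{rk})\ge H(\nu)-k\log|\mathcal Z|$. Apply Fano's inequality for each value of $U$. For large $N$, every $0$-code $c$ of length $N$ then satisfies
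$$R_c\int p_c\,\mathrm d\nu\le C_0+\bar H-H(\nu)/N+4\delta.\tag{14}$$

**Step 2: Counting.** Put $N=N_j$ and $M=t_{j+1}-t_j$. For a string $z$ of length $M+N-1$, let $\nu_z$ be the empirical law of its $M$ windows of length $N$. Let $\mathcal B_c$ be the set of strings for which $\nu_z$ is regular and $R_c\int p_c\,\mathrm d\nu_z\ge C_0+5\delta$.

Suppose that $\mathcal B_c$ is nonempty. Draw $\tilde Z$ uniformly from it, and let $\nu=\mathbb E\nu_{\tilde Z}$. Both defining conditions are convex, so (14) gives $H(\nu)\le N(\bar H-\delta)$.

Tile $\tilde Z$ by disjoint windows in each of the $N$ possible alignments. Each tiling leaves fewer than $2N$ letters uncovered. Subadditivity of entropy, averaging over the alignments, and concavity give
$$\log|\mathcal B_c|=H(\tilde Z)\le\frac MNH(\nu)+2N\log|\mathcal Z|\le M(\bar H-\delta)+o(M).$$

Put $n=t_{j+1}+N-1$. Since $t_j$ and $\log|\mathcal F_j|$ are $o(M)$, at most $2^{n(\bar H-\delta+o(1))}$ strings of length $n$ have a suffix in $\bigcup_c\mathcal B_c$. Those among them with probability at most $2^{-n(\bar H-\delta/2)}$ have a total probability that is summable in $j$.

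By the Shannon–McMillan–Breiman theorem and the Borel–Cantelli lemma, almost surely $Z_{t_j+1}^{n}\notin\bigcup_c\mathcal B_c$ for all large $j$. By Birkhoff's theorem, the empirical law of this string is eventually regular. Hence eventually $R_c\bar p_{j,c}<C_0+5\delta$ for every $c\in\mathcal F_j$. Letting $\delta\downarrow0$ proves (13). ∎

## 8 Proofs of Lemmas

### 8.1 Proof of Lemma 1

Put $L=N+\ell$, $q=\lfloor\sqrt{n/L}\rfloor$ and $r=q(q-1)$. Divide the first $q^2L$ uses into $q$ segments of length $qL$. Each segment starts with an independent shared idle offset, uniform on $\{0,\dots,L-1\}$, and then has $q-1$ rounds. A round consists of $\ell$ idle symbols followed by the scheme, run with fresh shared randomness. All other uses are idle.

Let $k=\max(0,\lfloor\alpha r-\sqrt r\rfloor)$. Draw a shared codebook of $2^k$ words, each made of $r$ independent seeds. The transmitter uses the seeds of its word in the successive rounds. The receiver selects a word that maximizes the sum of $\psi$ over the rounds. The result is a $\rho$-code, and its rate tends to $\alpha/L$.

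A word that was not sent is independent of the outputs and of the randomness used in the rounds. By Markov's inequality, its sum reaches $\alpha r$ with probability at most $2^{-\alpha r}$. For large $n$, the probability that any such word does so is at most $2^{-\sqrt r}$.

For the word that was sent, fix $\omega$ and let $\tau_i$ be the time at which the scheme starts in round $i$. Given the offsets and the earlier rounds, the $i$th term has mean at least $v(T^{\tau_i}\omega)-\Delta\eta(\ell)$. The sum of the terms minus their conditional means has variance $O(r)$.

Over the offsets, $\sum_iv(T^{\tau_i}\omega)$ has variance $O(q^3)$ and mean
$$\frac1L\sum_{0\le t<q^2L}v(T^{t+\ell}\omega)+O(q).$$
By Birkhoff's theorem, this mean is $r(\mathbb Ev+o(1))$ for almost every $\omega$. Chebyshev's inequality shows that the sum for the sent word exceeds $\alpha r$ with probability tending to $1$. Hence $p_{e_n}\to1$ almost everywhere.

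Dominated convergence and a supremum over $\alpha$ give (2). If the numerator in (2) is not positive, the bound is trivial. ∎

### 8.2 Proof of Lemma 2

Fix $U$ so that $c$ is deterministic and its mean success probability does not decrease. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,NP]$ and equal to $0$ on $[(N+1)P,\infty)$. Define
$$\Psi=\mathbf 1\{\hat S=S\}\,\chi\Big(\sum_t\kappa(X_t)\Big).$$
Initially $\mathbb E\Psi$ is the success probability. We make finitely many changes, each with an arbitrarily small effect on $\mathbb E\Psi$.

We use the following standard fact. If $K(\mathrm dy\mid a)$ is weakly continuous and $f(a,y)$ is bounded and continuous, then $\int f(a,y)K(\mathrm dy\mid a)$ is continuous in $a$.

*Case $\rho<\infty$.* The transmitter is already a finite table, and the receiver consists of finitely many maps with finite ranges. By (F2), replace these maps by networks that agree with them with high probability under the output law of $c$. Coupling the two systems until their first disagreement shows that $\mathbb E\Psi$ changes little.

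The softmax probabilities are continuous in the outputs. By Assumption 1(a), the stated fact and dominated convergence, $\mathbb E\Psi$ is now continuous in the table entries. Move the entries to nearby points of $\mathcal D$.

*Case $\rho=\infty$.* First replace the decoder using (F2). Then treat the encoding maps $f_t$ in the order $t=N,\dots,1$. At step $t$, all later choices are made by networks. The conditional mean of $\Psi$ given $(\omega,s,x^t,y^{t-1})$ is therefore continuous in $(x^t,y^{t-1})$.

Round $f_t$ to the nearest point of a large finite subset of $\mathcal D$. This does not affect the law of $(\omega,S,X^{t-1},Y^{t-1})$, so dominated convergence makes the change in $\mathbb E\Psi$ small. The vector $(f_t(s,y^{t-1}))_s$, indexed by the messages, now has finite range. By (F2), let a network produce its index as a feedback string, and let the transmitter select entry $s$. No string is needed for $t=1$.

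In both cases, finish by changing to $0$ any table entry that would take the accumulated cost above $(N+1)P$. This changes nothing on the event $\{\Psi>0\}$. Appending one idle symbol gives a neural $\rho$-code of length $N+1$ with success probability at least $\mathbb E\Psi$. ∎

### 8.3 Proof of Lemma 3

Make each round a pilot independently with probability $\gamma=n^{-1/8}$. In a pilot round, play a uniformly chosen arm. Let $z_i(a)$ be the observed score if round $i$ is a pilot in which arm $a$ is played, and let it be $0$ otherwise. In the other rounds, draw the arm from the vector $\pi_i$ of (F3).

The conditional mean of $z_i$ is $(\gamma/A)g_i$. Taking expectations in (F3) gives
$$\mathbb E\sum_i\langle\pi_i,g_i\rangle\ge\max_a\mathbb E\sum_ig_i(a)-\frac A\gamma\sqrt{(n/2)\ln A}.$$
The last term is at most $n^{7/8}$. The expected total score of the non-pilot rounds is $1-\gamma$ times the left side, which loses at most a further $\gamma n=n^{7/8}$. ∎

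### 8.4 Proof of Lemma 4

The output $Y_t$ depends on the inputs only through $X_t$. The pair $(Z_t(0),Z_t(1))$ is a stationary function of countably many independent mixing processes, so it is mixing.

Fix $x^n$ and the passwords. Call the lock $(j,s)$ *open* if
$$s\ge0,\qquad s+w_j\le n,\qquad x_{s+1}^{s+w_j}=\theta_{j,s}.$$
Different locks emit independently.

A lock that is not open emits only independent fair bits during uses $1,\dots,n$. If $s+w_j>n$, it has emitted no data bit. Otherwise some $\xi_u$ is not emitted during these uses, and that vector masks all its data.

An open lock emits uniform vectors $\xi_u$, followed by its data masked with their sum. The law of its emissions depends on $x^n$ only through those data, and the receiver can recover them.

A level with $w_j>n$ has no open lock. This proves part 1. It also shows that all but finitely many digits of $Y^n$ are fair bits independent of the rest. Hence $Y^n$ has a bounded density, and its digits are almost surely recoverable. The channel therefore belongs to $\mathcal K$.

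For part 2, repeatedly send the frozen password followed by $w_j^2$ message bits. This code makes no errors, and its rate is $w_j/(w_j+1)\ge1-1/w_j$.

For part 3, take a deterministic code of length $n$ without feedback, with message $S$. Its input is independent of the collection $\Theta$ of passwords. Each lock with $0\le s\le n-w_j$ is therefore open with probability $2^{-w_j}$.

Let $G$ record, for each of these locks, whether it is open and, if so, its data up to use $n$. Then $S-(G,\Theta)-Y^n$ is a Markov chain. The binary entropy of $2^{-w}$ is at most $2^{-w}(w+2)$, so
$$I(S;Y^n)\le I(S;G\mid\Theta)\le H(G)\le n\sum_j2^{-w_j}(w_j^2+w_j+2).$$
Fano's inequality completes the proof. ∎
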